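# Convergence and chaos in the functional Tucker decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional Tucker decomposition (FTD) of Steidle, De Jonghe and Ishteva represents one mode of a tensor in a reproducing kernel Hilbert space (RKHS). Its algorithm re-orthonormalizes the penalized factor in every sweep, which invalidates the usual descent argument for alternating least squares. We ask whether the algorithm converges. If the continuous mode has rank $s=1$, it increases a logarithmic objective different from the stated one, and it converges for every tensor. For every $s\ge2$ and every continuous, strictly positive definite kernel on a fine enough grid, there is a noiseless tensor of the correct rank on which it fails to converge from almost every initialization. Cycles of every period and chaotic orbits occur on open sets of tensors. If $s$ may be large, the algorithm reproduces any continuously differentiable dynamical system to any accuracy. An explicit bound on the regularization parameter restores local convergence on noiseless data.

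## 1 Introduction

Many tensors have a mode, such as time or wavelength, that samples a continuous variable. Functional tensor decompositions model the corresponding factor by functions, which can then be evaluated at new points. Han et al. [3] and Larsen et al. [2] developed RKHS versions of the canonical polyadic decomposition. Steidle et al. [1] introduced the Tucker counterpart, the FTD, and used it to transfer subspaces between sampling domains. Their error bound concerns one update of the continuous factor, with the true core and the true discrete factors given. It leaves open what happens when the updates are iterated.

Without a penalty, alternating methods are monotone, and their convergence theory builds on this. Uschmajew [6] proved convergence for rank-one approximation. Xu [7] and Li et al. [8] treated Tucker iterations under nondegeneracy conditions. A penalty on a single factor changes the situation, since it can be scaled away. Huang et al. [4] pointed this out for smoothed principal components, and Cohen and Leplat [5] discuss it for general low-rank models. The algorithm of [1] avoids this degeneration by orthonormalizing the penalized factor. That step changes the penalty, so the convergence results above do not apply. To our knowledge, neither a convergence theorem nor a counterexample was available.

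In this work we treat the FTD algorithm as a dynamical system. It always converges for $s=1$. For every $s\ge 2$, the tangent of the angle between the computed and the true subspace can follow the quadratic map $\xi\mapsto\xi^2+\alpha$ to any accuracy. For large $s$, any $C^1$ map can appear. These failures occur on noiseless data of exactly the fitted rank, where the unpenalized iteration generically finishes in one sweep.

The closest negative result known to us is due to Batterson and Smillie [9], who showed that Rayleigh quotient iteration fails on open sets of nonsymmetric matrices and starting vectors. Universality theorems are known for other systems, for instance recurrent networks [10] and potential wells [11]. Our use of ridge functions follows the idea of [10].

Section 2 fixes notation and recalls the algorithm. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs of the theorems are in the appendices.

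## 2 Notation and preliminaries

### 2.1 Tensors and Tucker decomposition

We write $\bullet_k$ for the mode-$k$ product, $T_{(k)}$ for the mode-$k$ unfolding of $\mathcal T\in\mathbb R^{m\times n\times p}$, and
$$[\![\mathcal G;A,B,C]\!]=\mathcal G\bullet_1A\bullet_2B\bullet_3C,\qquad \mathcal G\in\mathbb R^{q\times r\times s}.$$
The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A matrix is *orthonormal* if its columns are. A *format* $(m,n,p;q,r,s)$ is *admissible* if some $m\times n\times p$ tensor has multilinear rank exactly $(q,r,s)$. The higher-order singular value decomposition (HOSVD) decomposes such a tensor exactly.

### 2.2 The FTD algorithm

Let $K\in\mathbb R^{p\times p}$ be the positive definite kernel matrix of the design points, and let $\lambda>0$. The continuous factor is $C=KW$, and the objective stated in [1] is
$$\tfrac12\|\mathcal T-[\![\mathcal G;A,B,C]\!]\|^2+\tfrac\lambda2\operatorname{Tr}(C^{\mathsf T}K^{-1}C).\tag{1}$$
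Starting from $(\mathcal G,A,B,W)$, Algorithm 1 of [1] repeats the following *sweep*.

1. Replace $A$ by a least-squares solution. Orthonormalize it by a thin SVD and absorb the remaining factor into $\mathcal G$.
2. Do the same for $B$.
3. With $M=G_{(3)}G_{(3)}^{\mathsf T}$, solve
$$XM+\lambda K^{-1}X=T_{(3)}(B\otimes A)G_{(3)}^{\mathsf T},\tag{2}$$
and let $C$ consist of the left singular vectors of $X$.
4. Set $\mathcal G=\mathcal T\bullet_1A^{\mathsf T}\bullet_2B^{\mathsf T}\bullet_3C^{\mathsf T}$.

The fitted tensor after sweep $t$ is $\widehat{\mathcal T}_t$, and its relative error is $\epsilon_t=\|\mathcal T-\widehat{\mathcal T}_t\|/\|\mathcal T\|$. The algorithm stops once $|\epsilon_t-\epsilon_{t-1}|<\tau$. We study the unstopped sequence in exact arithmetic. *Convergence* means convergence of $\widehat{\mathcal T}_t$, so the choice of bases plays no role.

Transfer to new points gives $\widehat{\mathcal T}_t\bullet_3\widetilde KK^{-1}$, where $\widetilde K$ holds the kernel values between the new and the old points. Convergence implies convergence of every transferred tensor, and the converse holds if $\widetilde K$ has full column rank.

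### 2.3 Kernel matrices

For $2\le s<p$, define the *separation*
$$\Delta_s(K)=\min\ \max\{\kappa_1/\kappa_0,\ \kappa_s/\kappa_{s-1}\},$$
where the minimum runs over all sublists $\kappa_0\ge\dots\ge\kappa_s$ of the eigenvalues of $K$. It is small in two standard situations.

*Fine grids.* Let the kernel be continuous and strictly positive definite on $[0,1]$, and let $K_p$ be its matrix on $\{1/p,\dots,1\}$. The eigenvalues of $K_p/p$ are the nonzero eigenvalues of an integral operator with a step-function kernel. These operators converge in norm to the integral operator of the given kernel. The limit is compact, and it has infinite rank by Mercer's theorem. Hence
$$\text{the $j$th largest eigenvalue of $K_p/p$ tends to some }\bar\kappa_j>0,\qquad \bar\kappa_j\to0\ \text{ as } j\to\infty.\tag{3}$$
In particular, $\Delta_s(K_p)\to0$ for every $s$.

*Wide Gaussian kernels.* On fixed distinct points, the $j$th largest eigenvalue of the Gaussian kernel matrix has exact order $d^{-2(j-1)}$ as the bandwidth $d$ tends to infinity [12]. Again $\Delta_s(K)\to0$.

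## 3 Dynamics of the functional Tucker decomposition

In this section we first reduce the algorithm on noiseless data to a rational map. We then treat rank one, higher ranks and universality, and finally give a sufficient condition for convergence.

### 3.1 Setup

Except in Section 3.2, the starting point is the following situation.

**Assumption 3.1.** The tensor $\mathcal T=[\![\mathcal G^*;A^*,B^*,C^*]\!]$ has orthonormal factors and multilinear rank exactly $(q,r,s)$.

Then $M^*=G^*_{(3)}G^{*\mathsf T}_{(3)}$ is positive definite, with eigenvalues $0<\mu_1\le\dots\le\mu_s$. In an admissible format, every orthonormal $C^*$ and every positive definite $M^*$ occur, because the core may be multiplied in mode 3 by any invertible matrix.

After a sweep, the *state* of the algorithm is the triple of column spaces of $A,B,C$. Complete $C^*$ to an orthogonal matrix $[C^*,N]$ and write
$$\operatorname{ran}C=\operatorname{ran}(C^*+N\Xi),\qquad Q=(I+\Xi^{\mathsf T}\Xi)^{-1}.$$
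The singular values of $\Xi$ are the tangents of the principal angles between the computed and the true subspace. Define $\Xi_A$ and $\Xi_B$ likewise. The *sweep map* sends $(\Xi_A,\Xi_B,\Xi)$ to the next state. The origin is the exact decomposition, that is, the HOSVD initialization.

**Lemma 3.2 (Reduction).** *Let Assumption 3.1 hold and put $\Theta=\lambda(M^*)^{-1}$. Define $V$ and $\Psi(\Xi)$ by*
$$V+K^{-1}V(I+\Xi^{\mathsf T}\Xi)\Theta=C^*,\qquad \Psi(\Xi)=N^{\mathsf T}V(C^{*\mathsf T}V)^{-1}.\tag{4}$$
*If $C^{*\mathsf T}V$ is invertible, the sweep maps $(0,0,\Xi)$ to $(0,0,\Psi(\Xi))$. Near such a state, the sweep is jointly analytic in the state and the data tensor. For the given $\mathcal T$, its first two components vanish identically there.*

In an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_j$, the rows of $V$ are
$$V_j=\kappa_jC^*_j(I+\kappa_j\Gamma)^{-1}\Gamma,\qquad \Gamma=\Theta^{-1}Q.\tag{5}$$
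The final factor $\Gamma$ does not affect $\Psi$. The eigenvalues of $\Gamma$ are those of $M/\lambda$, the reciprocals of the effective regularization parameters in [1]. Thus the current error sets the amount of smoothing, which in turn sets the next error.

**Definition 3.3.** Let $D\subset\mathbb R^\ell$ be compact, and let $f$ be an $\mathbb R^\ell$-valued $C^1$ map near $D$. A partially defined map $F$ of a finite-dimensional vector space *contains $f$ up to $\eta$* if there are affine coordinates $(w,v)\in\mathbb R^\ell\times\mathbb R^e$ in which $F$ is $C^1$ near the *box* $D\times[-1,1]^e$, and differs on the box from
$$(w,v)\mapsto(f(w),0)$$
by less than $\eta$ in value and in derivative. Here we use the maximum norm and its induced operator norm.

In other words, $w$ follows $f$ and all other coordinates are strongly contracted.

### 3.2 Convergence for rank one

For $s=1$ the continuous factor is a unit vector $c$. No assumption on the tensor or on $q,r$ is needed.

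**Theorem 3.4 (Global convergence).** *Let $s=1$, and suppose that the first sweep ends with a nonzero core. Then, for any choice of least-squares solutions,*
$$\Phi_t=\log\|\mathcal G_t\|^2-\lambda\,\frac{c_t^{\mathsf T}K^{-1}c_t}{\|\mathcal G_t\|^2}$$
*is nondecreasing for $t\ge1$, and $\sum_t\|\widehat{\mathcal T}_{t+1}-\widehat{\mathcal T}_t\|<\infty$. At every cluster point of the factors and core, with $Y=T_{(3)}(B\otimes A)$, the vector $YY^{\mathsf T}c$ is a positive multiple of $(I+\lambda\|\mathcal G\|^{-2}K^{-1})c$.*

The monotone quantity is therefore $\Phi_t$, which differs from the objective (1). The limit solves Silverman's smoothed eigenvalue problem [13], with a smoothing parameter $\lambda/\|\mathcal G\|^2$ that is determined by the solution. The proof is in Appendix B.

### 3.3 Cycles and chaos for every higher rank

Fix $s\ge2$, real numbers $\alpha,\beta$, and $0<\omega<1$. We construct data on which the algorithm iterates
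$$f(\xi)=\frac{\alpha+\beta\xi^2}{1+\omega\xi^2}.\tag{6}$$
Choose $\gamma>0$ with $\omega=(1+2\gamma)/((1+\gamma)(1+3\gamma))$, and set
$$\Sigma=\gamma\operatorname{diag}\!\left(2I_{s-2},\begin{bmatrix}2&1\\1&2\end{bmatrix}\right),\qquad y=\Big(0,\dots,0,\ \frac{(\beta-\alpha)(1+2\gamma)}{\gamma\omega},\ \frac\beta\omega\Big)\in\mathbb R^{1\times s}.$$
Let $\kappa_0\ge\dots\ge\kappa_s$ attain $\Delta_s(K)$, with orthonormal eigenvectors $u_0,\dots,u_s$. With $\delta=\kappa_s/\kappa_0$, put
$$C^*=[u_0\cdots u_s]\begin{bmatrix}\delta y\\ I_s\end{bmatrix}(I+\delta^2y^{\mathsf T}y)^{-1/2},\qquad M^*=\frac\lambda{\kappa_0}\Sigma.\tag{7}$$
Let the first column of $N$ be the normalization of $u_0-\delta\sum_jy_ju_j$, and write $\xi=\Xi_{1s}$.

**Theorem 3.5 (One-dimensional dynamics).** *For every compact interval $D$ and every $\eta>0$ there is $\Delta_0>0$ with the following property. Let $\Delta_s(K)\le\Delta_0$ and $\lambda>0$, and let $\mathcal T$ satisfy Assumption 3.1 and (7), in any admissible format. Then the sweep map of every tensor near $\mathcal T$ contains the map (6) on $D$ up to $\eta$. The coordinate $w$ is $\xi$, and $v$ consists of the other entries of $(\Xi_A,\Xi_B,\Xi)$, multiplied by constants at least one.*

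Taking $\beta=1$ and $\omega$ small covers every quadratic map $\xi^2+\alpha$ as well. For one choice of parameters we can control almost all initializations.

**Theorem 3.6 (Almost sure non-convergence).** *Let $(\alpha,\beta,\omega)=(4,-1,5/16)$, and let $\Delta_s(K)$ be below a threshold that depends only on $s$. For every $\lambda>0$ and every tensor satisfying Assumption 3.1 and (7), the following holds for Lebesgue-almost every initialization $(\mathcal G,A,B,W)$: all subproblems have unique solutions, and $\widehat{\mathcal T}_t$ does not converge.*

These tensors have no noise and no rank mismatch. They are also well conditioned in the continuous mode, since $\mu_s/\mu_1=3$. The instability comes from a true component that lies close to $u_s$ and is tilted slightly toward $u_0$. Smoothing shrinks its main part to the size of the tilt, so a moderate change in $\Gamma$ turns the result by a large angle. Both theorems are proved in Appendix C.

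### 3.4 Universality

With a larger rank, the restriction to the family (6) disappears.

**Theorem 3.7 (Universality).** *Fix a continuous, strictly positive definite kernel on $[0,1]$, with design points $\{1/p,\dots,1\}$. Let $f$ be any $\mathbb R^\ell$-valued $C^1$ map near a compact set $D\subset\mathbb R^\ell$, and let $\eta>0$. There is a rank $s$ such that the following holds for all sufficiently large $p$, every $\lambda>0$ and every admissible format with these $p$ and $s$. Some tensor $\mathcal T$ satisfies Assumption 3.1, and the sweep map of every tensor near $\mathcal T$ contains $f$ up to $\eta$.*

The kernel and $\lambda$ are prescribed, and $f$ is encoded in the data. The proof, in Appendix D, uses the small eigenvalues of $M$ as state variables. Unlike (7), the resulting tensors are ill conditioned.

### 3.5 Convergence under weak regularization

On noiseless data, these phenomena require a penalty that is significant for the weakest component. Put
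$$\varrho=\lambda\operatorname{Tr}(C^{*\mathsf T}K^{-1}C^*)/\mu_1 .$$
The trace is at most the squared RKHS norm of the true continuous factor, so $\varrho$ is controlled by the quantities in the error bound of [1].

**Theorem 3.8 (Contraction).** *Let Assumption 3.1 hold and let $\varrho\le1/4$. Then $\Psi$ maps the ball $\|\Xi\|\le1/2$ into itself with Lipschitz constant at most $\sqrt\varrho$. In particular, the algorithm converges linearly from the HOSVD initialization, and its limit satisfies $\|\Xi\|\le\sqrt\varrho$.*

The constants do not depend on the format or on the condition numbers of $K$ and $M^*$. The proof is in Appendix E.

## 4 Examples

This section derives three consequences of the theorems. None of them relies on numerical computation.

### 4.1 Cycles reached from the exact solution

Suppose that $0$ has exact period $k$ under a map $f$ covered by Theorem 3.5, and let $D$ contain the cycle in its interior. Since $f'(0)=0$, the $k$th iterate of $(w,v)\mapsto(f(w),0)$ has Lipschitz constant at most $1/4$ on every sufficiently small ball around the origin. For small $\eta$, the $k$th iterate of the sweep is therefore a contraction of such a ball into itself. If the ball is small enough, the intermediate images avoid it.

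The sweep thus has an attracting cycle of exact period $k$, and orbits starting in the ball stay close to the cycle of $f$ at all times. The truncated HOSVD subspaces depend continuously on the tensor near $\mathcal T$. Hence the HOSVD initialization is attracted to the cycle for an open set of tensors. If $\xi$ is the only nonzero state coordinate, the relative error for $\mathcal T$ satisfies
$$\epsilon^2=1-\frac{\operatorname{Tr}(M^*Q)}{\operatorname{Tr}M^*}=\frac{\xi^2}{s(1+\xi^2)}.$$

*Period two.* Take a wide Gaussian kernel on three points, $s=2$, $\gamma=1$ and $y=(-16,-8/3)$. Then $f(\xi)=(1-\xi^2)/(1+3\xi^2/8)$ exchanges $0$ and $1$. The subspace error alternates between approximately $0^\circ$ and $45^\circ$, and $\epsilon_t$ alternates between approximately $0$ and $1/2$.

*Period three.* The map in Theorem 3.6 has the cycle $0\mapsto4\mapsto-2\mapsto0$. For $s=2$ the errors are approximately $0$, $\sqrt{8/17}$ and $\sqrt{2/5}$. The stopping test is never met for any $\tau\le0.05$.

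*Every period.* We recall a classical argument. Let $P_k(\alpha)$ be the $k$th iterate of $0$ under $\xi^2+\alpha$, and let $\alpha_k$ be its smallest zero in $[-2,0]$, so that $\alpha_2=-1$. We have $P_k(-2)=2$ for $k\ge2$, and $P_{k+1}(\alpha_k)=\alpha_k<0$. Hence $\alpha_{k+1}$ exists and is smaller than $\alpha_k$. It follows that $0$ has exact period $k$ for $\alpha=\alpha_k$.

### 4.2 Arbitrary sign sequences

Take $f(\xi)=\xi^2-6$, $D=[-4,4]$ and $\eta<1$. The sweep sends points of the box with $|\xi|=1$ to $\xi<-4$, sends those with $|\xi|=4$ to $\xi>4$, and keeps $v$ in its cube. Consider a curve in the box that joins $\xi=-4$ to $\xi=4$. For either sign, it has a subcurve in $\{1\le\pm\xi\le4\}$ whose image is again such a curve. By intersecting nested subcurves, every infinite sequence of signs is realized as $(\operatorname{sign}\xi_t)_t$ by some initialization. This holds on an open set of tensors for every $s\ge2$.

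### 4.3 Robust chaos

Apply Theorem 3.7 to $f(w)=w^2/|w|^2$ on the annulus $\{1/2\le|w|\le2\}\subset\mathbb C$. For small $\eta$, the sweep maps the box into its interior. In the coordinates $(\arg w,|w|,v)$, its Jacobian is within $1/2$ of $\operatorname{diag}(2,0,\dots,0)$. A tangent vector whose first coordinate is largest in modulus keeps this property, and that coordinate grows by a factor of at least $3/2$ per sweep. For an open set of tensors, every orbit in an open set of states therefore has a Lyapunov exponent of at least $\log(3/2)$.

## 5 Conclusions

The FTD algorithm has an unconditional convergence theorem for continuous rank one and for no higher rank. Already at rank two, noiseless data produce cycles of every period and almost sure non-convergence. At large rank, the algorithm can imitate any $C^1$ map.

The cause is the dependence of the effective smoothing on the current core. If the penalty in (1) is replaced by $\frac\lambda2\operatorname{Tr}(K^{-1}CMC^{\mathsf T})$, the analogue of the invariant penalty of [4], the left side of (2) becomes $(I+\lambda K^{-1})XM$. In the setting of Lemma 3.2, one sweep then gives $\operatorname{ran}X=(I+\lambda K^{-1})^{-1}\operatorname{ran}C^*$, independently of $\Xi$.

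Our counterexamples are constructed, and we make no claim about the datasets used in [1]. Explicit values of $\Delta_0$, the case of well-conditioned kernel matrices, and models with several continuous modes remain open.

## A Reduction of the sweep

*Proof of Lemma 3.2.* At the state $(0,0,\Xi)$, the matrix $H=C^{*\mathsf T}C$ is invertible and $HH^{\mathsf T}=Q$. The core therefore has full multilinear rank. The fitted tensor is $\mathcal T\bullet_3CC^{\mathsf T}$, the best approximation of $\mathcal T$ with mode-3 fibers in $\operatorname{ran}C$. Hence the current $A$ and $B$ are the unique solutions in steps 1 and 2.

Equation (2) now reads
$$XH^{\mathsf T}M^*H+\lambda K^{-1}X=C^*M^*H.$$
Multiplying on the right by $(M^*H)^{-1}$ shows that $V=XH^{\mathsf T}$ solves (4). The solution of (4) is unique even for semidefinite $\Theta$, because $(I+\Xi^{\mathsf T}\Xi)\Theta$ has nonnegative eigenvalues. Since $\operatorname{ran}X=\operatorname{ran}V$, the new coordinate is $\Psi(\Xi)$.

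All linear systems in this sweep are nonsingular, and their solutions have full column rank. These conditions are open, which gives analyticity. Finally, the solutions in steps 1 and 2 have their columns in $\operatorname{ran}T_{(1)}=\operatorname{ran}A^*$ and $\operatorname{ran}T_{(2)}=\operatorname{ran}B^*$. By full rank, they span these spaces. ∎

Containing $f$ up to $\eta$ is preserved under sufficiently small $C^1$ perturbations on the box. We refer to this as *openness*. The property is also preserved when contracted variables are added.

**Lemma A.1.** *Let $F(a,b)=(g(a,b),0)$. Suppose that $g(\cdot,0)$ contains $f$ up to $\eta$ with box $\mathcal B$, and that $g$ is $C^1$ near $\mathcal B\times\{0\}$. Then $F$ contains $f$ up to $\eta$.*

*Proof.* Keep the coordinates of $a$ and write $b=\sigma v'$. As $\sigma\to0$, the map becomes $(g(a,\sigma v'),0)$ and tends to $(g(a,0),0)$ in $C^1$ on the enlarged box. ∎

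By Lemma 3.2, Lemma A.1 and openness, it suffices in Theorems 3.5 and 3.7 to show that $\Psi$ contains $f$ up to $\eta$.

## B Convergence for rank one

### B.1 Setup

Put $L=\lambda K^{-1}$, $T_c=\mathcal T\bullet_3c^{\mathsf T}\in\mathbb R^{m\times n}$ and $\phi(\mu,h)=\log\mu-h/\mu$. Define $g(E)\in\mathbb R^p$ by $z^{\mathsf T}g(E)=\langle T_z,E\rangle$ for all $z$. After sweep $t$, the fitted tensor is the outer product of $E=AGB^{\mathsf T}$ and $c$, and $E$ is an orthogonal projection of $T_c$. With $\mu=\|E\|^2$ and $h=c^{\mathsf T}Lc$, we have $\Phi_t=\phi(\mu,h)$.

Steps 1 and 2 of the next sweep turn $E$ into $E'$ and then $E''$. Let $\nu=\|E''\|^2$, $g=g(E'')$ and $H=\nu I+L$, so that $c^{\mathsf T}g=\nu\ge\mu>0$. Step 3 gives $x=H^{-1}g\neq 0$ and $c_+=\pm x/\|x\|$. The sign does not affect the fitted tensor, and we choose it so that $c^{\mathsf T}c_+\ge0$.

Let $E^\circ=(c_+^{\mathsf T}g/\nu)E''$ be the projection of $T_{c_+}$ onto the line through $E''$. Let $E_+$ be the result of step 4, and put
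$$\delta_t=\|E'-E\|+\|E''-E'\|+\|c_+-c\|+\|E_+-E^\circ\|.$$
Below, $\lesssim$ hides constants independent of $t$. Since $\|E^\circ-E''\|=|g^{\mathsf T}(c_+-c)|/\sqrt\nu\le\|\mathcal T\|\,\|c_+-c\|$, we have $\|\widehat{\mathcal T}_{t+1}-\widehat{\mathcal T}_t\|\lesssim\delta_t$.

### B.2 Sufficient increase

Each of the moves $E\to E'$, $E'\to E''$ and $E^\circ\to E_+$ replaces one orthogonal projection $E_1$ of a fixed matrix by its projection $E_2$ onto a space containing $E_1$. Thus $\|E_2\|^2-\|E_1\|^2=\|E_2-E_1\|^2$. Since $\partial_\mu\phi\ge1/\mu$, the value of $\phi$ grows by at least $\|E_2-E_1\|^2/\|\mathcal T\|^2$.

It remains to treat the move $(E'',c)\to(E^\circ,c_+)$. Put
$$\nu_+=\|E^\circ\|^2,\qquad h_+=c_+^{\mathsf T}Lc_+,\qquad a=\frac{\nu+h}{\nu},\qquad a_+=\frac{\nu+h_+}{\nu_+}.$$
From $Hx=g$ we obtain $x^{\mathsf T}Hx=(c_+^{\mathsf T}g)^2/(\nu+h_+)=\nu/a_+$, and hence $\|x\|^2=\nu/(a_+^2\nu_+)$. Using $H\succeq\nu I$ and $c^{\mathsf T}c_+\ge0$,
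$$\frac\nu{a_+}-\frac\nu a=\min_{\theta\in\mathbb R}\,(x-\theta c)^{\mathsf T}H(x-\theta c)\ge\frac\nu2\|x\|^2\|c_+-c\|^2 .$$
Therefore $a\ge a_+$, and $a-a_+\ge\frac12a_+^2\|x\|^2\|c_+-c\|^2$. It follows that
$$\phi(\nu_+,h_+)-\phi(\nu,h)=\Big(\frac\nu{\nu_+}-1-\log\frac\nu{\nu_+}\Big)+(a-a_+)\ge\frac{\nu}{2\nu_+}\|c_+-c\|^2 .$$
So $\phi$ never decreases. As $\phi(\mu,h)\le\log\mu$, the squared norms of $E,E',E'',E^\circ,E_+$ all lie in $[e^{\Phi_1},\|\mathcal T\|^2]$. We conclude that
$$\delta_t^2\lesssim\Phi_{t+1}-\Phi_t.\tag{8}$$

### B.3 Gradient bound and finite length

For unconstrained $(G,A,B,z)$, put $E=AGB^{\mathsf T}$, $c=z/\|z\|$ and
$$F(G,A,B,z)=\phi\big(2\langle T_c,E\rangle-\|E\|^2,\ c^{\mathsf T}Lc\big).$$
This function is analytic near the compact closure of the iterates, and it equals $\Phi_t$ at iterate $t$. Define the polynomials
$$R_1=(T_c-E)E^{\mathsf T},\qquad R_2=(T_c-E)^{\mathsf T}E,$$
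$$R_3=(\|E\|^2+c^{\mathsf T}Lc)\,g(E)-(c^{\mathsf T}g(E))(\|E\|^2I+L)c$$
in $(E,c)$. At an iterate, $A$ and $B$ are orthonormal and $c^{\mathsf T}g(E)=\mu$. Differentiation gives
$$\nabla_GF=0,\qquad\|\nabla_AF\|=2\,\partial_\mu\phi\,\|R_1\|,\qquad\|\nabla_BF\|=2\,\partial_\mu\phi\,\|R_2\|,\qquad\nabla_zF=2\mu^{-2}R_3.$$
The normal equations of steps 1, 2 and 3 give $R_1(E',c)=0$, $R_2(E'',c)=0$ and $R_3(E'',c_+)=0$. Polynomials are Lipschitz on bounded sets, so $\|\nabla F\|\lesssim\delta_t$ at iterate $t$.

The rest is the standard argument of [14, 6]. The Łojasiewicz inequality states that near any point $P$, an analytic function satisfies $|F-F(P)|^{1-\vartheta}\le \mathrm{const}\,\|\nabla F\|$ for some $\vartheta\in(0,1)$. The cluster points of the iterates form a compact set on which $F=\lim\Phi_t$. Covering it by finitely many such neighborhoods, $e_t=\lim_j\Phi_j-\Phi_t$ satisfies $e_t^{1-\vartheta}\lesssim\delta_t$ for one $\vartheta$ and all large $t$.

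If some $e_t$ vanishes, so do all later $\delta_t$, by (8). Otherwise concavity and (8) give
$$e_t^\vartheta-e_{t+1}^\vartheta\ge\vartheta e_t^{\vartheta-1}(e_t-e_{t+1})\gtrsim\delta_t .$$
In both cases $\sum_t\delta_t<\infty$. At a cluster point, $R_3=0$ and $g(E)=YY^{\mathsf T}c$, which is the last claim of Theorem 3.4. ∎

## C Cycles and chaos for every higher rank

### C.1 Proof of Theorem 3.5

Dividing $K$ and $\lambda$ by $\kappa_0$ does not change the algorithm. We may thus assume $\kappa_0=1$, so that $\delta=\kappa_s$ and $\Gamma=\Sigma Q$. Write $\Delta=\Delta_s(K)$.

By (5), the columns of $V$ lie in $\mathcal U=\operatorname{span}(u_0,\dots,u_s)$. Only the first row of $\Psi(\Xi)$ can therefore be nonzero. By Lemma A.1, we may restrict $\Xi$ to that row and regard $\Psi$ as a map of $\mathbb R^{1\times s}$.

Let $S=(I+\delta^2y^{\mathsf T}y)^{-1/2}$, and let $Z$ have the rows $e_j^{\mathsf T}S(I+\kappa_j\Gamma)^{-1}$ for $1\le j\le s$. Since $\kappa_j\le\Delta$, we have $Z=I+O(\Delta)$. This estimate and the following ones hold with first derivatives, uniformly on the compact set $0\preceq Q\preceq I$. The map $\Xi\mapsto Q$ has bounded derivative, so they also hold in $C^1$ on all of $\mathbb R^{1\times s}$. Their constants depend only on $\Sigma$ and $y$.

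In the basis $u_0,\dots,u_s$, formula (5) gives
$$\operatorname{ran}V=\operatorname{ran}\begin{bmatrix}\delta yS(I+\Gamma)^{-1}\\ \operatorname{diag}(\kappa_1,\dots,\kappa_s)Z\end{bmatrix}=\operatorname{ran}\begin{bmatrix}\zeta\\ I\end{bmatrix},$$
where
$$\zeta=z\operatorname{diag}\Big(\frac{\kappa_s}{\kappa_1},\dots,\frac{\kappa_s}{\kappa_{s-1}},1\Big),\qquad z=yS(I+\Gamma)^{-1}Z^{-1}=y(I+\Sigma Q)^{-1}+O(\Delta).\tag{9}$$
Passing from $\zeta$ to the coordinate $\Xi$ is a change of chart on the Grassmannian:
$$\Psi(\Xi)=(1+\delta^2\|y\|^2)^{-1/2}(\zeta-\delta y)(I+\delta y^{\mathsf T}\zeta)^{-1}S^{-1}=\zeta+O(\Delta).$$
For small $\Delta$, the map $\Psi$ is thus defined everywhere, and it extends to a continuous function of $Q$ on $0\preceq Q\preceq I$. Since $\kappa_s/\kappa_j\le\Delta$ for $j<s$,
$$\Psi=\Psi_0+O(\Delta),\qquad\Psi_0(\Xi)=\big(0,\dots,0,\ y(I+\Sigma Q)^{-1}e_s\big).\tag{10}$$

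At $\Xi=(0,\dots,0,\xi)$ we have $Q=\operatorname{diag}(1,\dots,1,1/(1+\xi^2))$. Inverting a $2\times2$ block gives
$$y(I+\Sigma Q)^{-1}e_s=\frac{-\gamma y_{s-1}+(1+2\gamma)(1+\xi^2)y_s}{(1+\gamma)(1+3\gamma)+(1+2\gamma)\xi^2}=\frac{\alpha+\beta\xi^2}{1+\omega\xi^2}.$$
By Lemma A.1, $\Psi_0$ contains $f$ up to $\eta$. By (10) and openness, so does $\Psi$ for small $\Delta$. ∎

### C.2 Proof of Theorem 3.6

We continue with $\Psi$ on $\mathbb R^{1\times s}$. The proof has four steps.

*(i) Every fixed point is a saddle.* The fixed points of $f$ solve $\xi(5\xi^2+16\xi+16)=64$. The quadratic factor is positive, and the left side increases for $\xi>0$. So there is exactly one solution $\xi_*$, and it lies in $(1,3/2)$. There,
$$|f'(\xi_*)|=\frac{9\xi_*/2}{(1+5\xi_*^2/16)^2}\ge\frac{9/2}{(109/64)^2}>\frac32 .$$
The bounded map $\Psi_0$ therefore has a single fixed point, with eigenvalues $f'(\xi_*),0,\dots,0$. By (10) and compactness, every fixed point of $\Psi$ is close to it for small $\Delta$. Each has one real eigenvalue $\chi$ with $|\chi|>1$, and all its other eigenvalues lie inside the unit circle. In particular, the fixed points are isolated.

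*(ii) Local stable sets are null.* At a fixed point, choose linear coordinates and a norm in which the Jacobian is $\operatorname{diag}(\chi,J)$, with $J$ of norm less than one. Consider two points in a small closed ball around the fixed point. If the first coordinate of their difference dominates the norm of the others, the same holds for their images, and that coordinate grows by a fixed factor greater than one. The two orbits cannot both stay in the ball forever. The closed set of points whose orbits do stay thus meets each line parallel to the first axis at most once. It is null by Fubini's theorem.

*(iii) Preimages of null sets are null.* A rational map whose differential is onto at one point is a submersion outside a proper algebraic set, so it has this property. We check the condition for $\Psi$. With $H=(I+\Sigma)^{-1}$ and $l=yH\Sigma\ne0$,
$$y(I+\Sigma Q)^{-1}=yH+(l\Xi^{\mathsf T})\,\Xi H+O(\|\Xi\|^4).$$
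The quadratic term has Jacobian determinant $2(l\Xi^{\mathsf T})^s\det H$. Hence the left side has an invertible differential at some point. For small $\Delta$, the same holds for $z$ by (9), and therefore for $\zeta$ and $\Psi$.

A convergent orbit of $\Psi$ eventually enters one of the null sets in (ii). Consequently, the set $\mathcal N$ of points with convergent orbit is null.

*(iv) General initializations.* Orthonormalizing $A$ and $B$ does not change the later subproblems of a sweep. If it is omitted, the solutions in steps 1, 2 and 3 of the first sweep are rational functions of $(\mathcal G,A,B,W)$. Their columns lie in $\operatorname{ran}A^*$, $\operatorname{ran}B^*$ and $\mathcal U$, respectively.

For initializations that represent a state $(0,0,\Xi)$, these solutions are unique and of full rank, and $C^{*\mathsf T}X$ is invertible. The same then holds outside a proper algebraic set. There the first sweep ends at a state $(0,0,\Xi_1)$, where $\Xi_1\in\mathbb R^{1\times s}$ is a rational function of the initialization. This function restricts to $\Psi$, so its differential is onto somewhere. Thus $\Xi_1\notin\mathcal N$ almost surely, and all later sweeps are given by Lemma 3.2.

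Finally, $C^{*\mathsf T}(\widehat{T}_t)_{(3)}=Q_tG^*_{(3)}(B^*\otimes A^*)^{\mathsf T}$. If $\widehat{\mathcal T}_t$ converged, then so would $Q_t$. Since $\Xi_{t+1}$ is a continuous function of $Q_t$ on $0\preceq Q\preceq I$, it would converge too, contradicting $\Xi_1\notin\mathcal N$. ∎

## D Universality

We prove Theorem 3.7 by constructing a chain of maps of $\mathbb R^{k\times k}$, each of which contains $f$ up to $\eta$. In every step the earlier choices are fixed first, and openness is used.

### D.1 Ridge functions

By $C^1$ approximation, and after decreasing $\eta$, we may assume that $f$ is a polynomial. Powers of linear forms span the polynomials, so
$$f(w)=\sum_{a=1}^kf_a(\omega_a^{\mathsf T}w)$$
with polynomial maps $f_a:\mathbb R\to\mathbb R^\ell$. After adding zero terms, the matrix $\Omega$ with rows $\omega_a^{\mathsf T}$ is injective. Let $E=I+\mathbf 1\mathbf 1^{\mathsf T}\in\mathbb R^{k\times k}$, which is positive definite and has no zero entry. Let $\psi_a:\mathbb R\to\mathbb R^k$ have $b$th component $\omega_b^{\mathsf T}f_a/E_{ab}$, and put
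$$F_1(Z)=\sum_a\psi_a(Z_{aa})\,e_a^{\mathsf T}E .$$
The diagonal of $F_1(Z)$ is $\Omega\sum_af_a(Z_{aa})$, and $F_1$ depends only on the diagonal of $Z$.

Complete $\Omega$ to an invertible matrix $[\Omega,\Omega']$. Write the diagonal of $Z$ as $\Omega w+\sigma\Omega'v$ and its off-diagonal part as $v'/\sigma$. As $\sigma\to0$, the map $F_1$ in these coordinates tends to $(f(w),0,0)$ in $C^1$ on the box. Hence $F_1$ contains $f$ up to $\eta$.

### D.2 Eigenvalues as state variables

Let $\Sigma=2\operatorname{diag}(1,\dots,k)$ and $\Gamma=\Sigma(I+\Xi^{\mathsf T}\Xi)^{-1}$ for $\Xi\in\mathbb R^{k\times k}$. Substitute $\Xi=I+\sigma Z$, with a new small parameter $\sigma$. Then
$$\Gamma=\operatorname{diag}(1,\dots,k)\big(I-\tfrac\sigma2(Z+Z^{\mathsf T})\big)+O(\sigma^2).$$
Its eigenvalues $\gamma_a$ are simple, so they and the spectral projectors $\Pi_a$ are analytic in $(\sigma,Z)$. As $\sigma\to0$,
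$$(1-\gamma_a/a)/\sigma\to Z_{aa},\qquad\Pi_a\to e_ae_a^{\mathsf T}$$
in $C^1$ on compact sets. On the disjoint intervals $|x-a|\le1/4$, define
$$R(x)=E^{-1}+\sigma\,\psi_a\big((1-x/a)/\sigma\big)e_a^{\mathsf T}.$$
Since $\sum_a\Pi_a=I$, the map $\Xi\mapsto\sum_aR(\gamma_a)\Pi_aE$, written in the coordinate $Z$, tends to $F_1$. Fix $\sigma$ so small that this map contains $f$ up to $\eta$.

Now approximate $R$ in $C^1$ on these intervals by a matrix polynomial $\sum_iR_ix^i$. As $\Gamma^i=\sum_a\gamma_a^i\Pi_a$, it follows that
$$F_2(\Xi)=\Big(\sum_iR_i\Gamma^i\Big)E$$
contains $f$ up to $\eta$.

### D.3 Using the spectrum of the kernel

Write $\kappa_j=\bar\kappa_j$ for the limits in (3), and $H_j=(I+\kappa_j\Gamma)^{-1}$. The divided difference of $\kappa\mapsto(I+\kappa\Gamma)^{-1}$ at $i+1$ distinct nodes $\kappa_j$ is a scalar linear combination of the corresponding $H_j$. It equals $(-\Gamma)^i\prod_jH_j$, which tends to $(-\Gamma)^i$ in $C^1$ as the nodes tend to zero.

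Split each $R_i$ into rank-one terms, and use a fresh set of small nodes for each term. This approximates $\sum_iR_i\Gamma^i$ by $\sum_{j\in P}n_j^{\mathsf T}y_jH_j$, with a finite index set $P$ and row vectors $n_j,y_j$. Next choose a set $P'$ of $k$ further indices with small $\kappa_j$, and write $E^{-1}=\sum_{j\in P'}b_j^{\mathsf T}b_j$, where the $b_j$ are the rows of $E^{-1/2}$. If all nodes are small enough, then
$$F_3(\Xi)=\Big(\sum_{j\in P}n_j^{\mathsf T}y_jH_j\Big)\Big(\sum_{j\in P'}b_j^{\mathsf T}b_jH_j\Big)^{-1}$$
contains $f$ up to $\eta$.

For small $\theta>0$, define rows of two matrices $Y$ and $N'$, each with $k$ columns, by
$$(Y_j,N'_j)=(\theta^4y_j/\kappa_j,\ \theta^2n_j)\quad(j\in P),\qquad(Y_j,N'_j)=(\theta^3b_j/\sqrt{\kappa_j},\ 0)\quad(j\in P').$$
The $2k\times2k$ matrix $J=\sum_{j\in P\cup P'}(Y_j,N'_j)^{\mathsf T}(Y_j,N'_j)$ tends to zero with $\theta$. Choose $2k$ further indices with $\kappa_j\le\theta^8$, and assign to them the rows of $(I-J)^{1/2}$. Set all remaining rows to zero, up to the largest index $j_0$ used. Then $[Y,N']\in\mathbb R^{j_0\times2k}$ is orthonormal. In
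$$F_4(\Xi)=\Big(\sum_j\kappa_jN_j'^{\mathsf T}Y_jH_j\Big)\Big(\sum_j\kappa_jY_j^{\mathsf T}Y_jH_j\Big)^{-1},$$
each sum equals $\theta^6$ times the corresponding sum in $F_3$, up to $O(\theta^8)$ in $C^1$. So $F_4$ contains $f$ up to $\eta$ for some fixed $\theta$. By (3), this remains true for all large $p$ when $\kappa_1,\dots,\kappa_{j_0}$ are replaced by the leading eigenvalues of $K_p/p$.

### D.4 Realization by a tensor

Replace $(K_p,\lambda)$ by $(K_p/p,\lambda/p)$, which does not change the algorithm. Identify $\mathbb R^{j_0}$ with the span of the leading $j_0$ eigenvectors. Complete $[Y,N']$ to an orthogonal matrix $[U,Y,N']$ of that space. Put $C^*=[U,Y]$, so that $s=j_0-k$, and let $N$ consist of $N'$ and the remaining eigenvectors.

Consider (4) first for $\Theta=\operatorname{diag}(0,\Sigma^{-1})$. Then $V=[U,V']$, and the columns of $V'$ lie in $\mathbb R^{j_0}$. The matrix $C^{*\mathsf T}V$ is block triangular, and
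$$\Psi(\Xi)=\begin{bmatrix}0&N'^{\mathsf T}V'(Y^{\mathsf T}V')^{-1}\\0&0\end{bmatrix}.$$
If only the upper right block $\Xi'$ of $\Xi$ is nonzero, then
$$V'+K^{-1}V'(I+\Xi'^{\mathsf T}\Xi')\Sigma^{-1}=Y.$$
Solving this row by row as in (5) shows that the upper right block of $\Psi(\Xi)$ is $F_4(\Xi')$. By Lemma A.1, $\Psi$ contains $f$ up to $\eta$.

The map $\Psi$ depends analytically on $(\Xi,\Theta)$ near the box and this value of $\Theta$. It therefore still contains $f$ up to $\eta$ for $\Theta=\operatorname{diag}(\sigma I,\Sigma^{-1})$ with small $\sigma>0$. Any tensor satisfying Assumption 3.1 with this $C^*$ and with $M^*=\lambda\Theta^{-1}$ has the required property. ∎

## E Convergence under weak regularization

We prove Theorem 3.8. Let $\|\Xi\|\le1/2$, and put $R=I+\Xi^{\mathsf T}\Xi$ and $J=R^{1/2}\Theta R^{1/2}$. Then $I\preceq R\preceq\frac54I$ and $\|J\|_2\le\frac54\lambda/\mu_1$.

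The operator $\mathcal LZ=K^{-1}ZJ$ is positive definite for the Frobenius inner product, and it commutes with left multiplication by $K^{-1/2}$. Write $|Z|=\|K^{-1/2}Z\|$. From $x/(1+x)\le\sqrt x/2$ we obtain
$$\|(1+\mathcal L)^{-1}\mathcal LZ\|\le\tfrac12\|J\|_2^{1/2}|Z|,\qquad|(1+\mathcal L)^{-1}Z|\le|Z|.\tag{11}$$

Equation (4) and its derivative in a direction $\dot\Xi$ read
$$(1+\mathcal L)(VR^{1/2})=C^*R^{1/2},\qquad(1+\mathcal L)(\dot VR^{1/2})=-\mathcal L(V\dot RR^{-1/2}),$$
where $\|\dot R\|_2\le\|\dot\Xi\|$. By (11), $|V|\le\sqrt{5/4}\,|C^*|$, and
$$\|V-C^*\|\le\tfrac58\sqrt\varrho\le\tfrac5{16},\qquad\|\dot V\|\le\tfrac58\sqrt\varrho\,\|\dot\Xi\| .$$
Hence $\|(C^{*\mathsf T}V)^{-1}\|_2\le16/11$, and $\|\Psi(\Xi)\|\le\frac{10}{11}\sqrt\varrho\le\frac5{11}$. Finally,
$$\dot\Psi=(N^{\mathsf T}-\Psi C^{*\mathsf T})\,\dot V\,(C^{*\mathsf T}V)^{-1}.$$
The first factor has spectral norm at most $\sqrt{1+25/121}<11/10$. Thus
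$$\|\dot\Psi\|\le\tfrac{11}{10}\cdot\tfrac58\cdot\tfrac{16}{11}\sqrt\varrho\,\|\dot\Xi\|=\sqrt\varrho\,\|\dot\Xi\|.$$
The remaining claims follow from the Banach fixed point theorem and Lemma 3.2. ∎
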